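# A short proof of the error bound for the square spectral algorithm

Claude

*Autonomous unpublished manuscript*

## 1 Theorem 1.1 and its proof

**Theorem 1.1** (Error bound for the square spectral algorithm)**.** Let $m\ge 2$, $a=\lfloor m/2\rfloor$ and $b=\lceil m/2\rceil$. Let $\mathcal Y=\Theta+\mathcal E$ be an order-$m$ tensor of dimension $d$ from the permuted smooth model. That is, for some $L\ge 0$ and some unknown permutations $\pi_1,\dots,\pi_m$ of $[d]$,

$$|\Theta_\omega-\Theta_{\omega'}|\le \frac Ld\sum_{j=1}^m|\pi_j(\omega_j)-\pi_j(\omega'_j)|\qquad\text{for all }\omega,\omega'\in[d]^m. \tag{1}$$

Write $\mathrm{Mat}(\cdot)$ for the $d^a$-by-$d^b$ unfolding whose rows are indexed by the first $a$ modes. Fix constants $c>c_0>0$. Define $\mathrm{Mat}(\hat\Theta)$ by keeping the terms in the SVD of $\mathrm{Mat}(\mathcal Y)$ with singular value at least $c\,d^{b/2}$. On the event

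$$\|\mathrm{Mat}(\mathcal E)\|_{\rm sp}\le c_0\,d^{b/2}, \tag{2}$$

we have

$$\mathcal R(\Theta,\hat\Theta):=\frac1{d^m}\|\hat\Theta-\Theta\|_F^2\le C\cdot\begin{cases}d^{-\frac{2m}{m+4}},& m\text{ even},\\[2pt] d^{-\frac{2(m-1)}{m+3}},& m\text{ odd},\end{cases}$$

where $C=2^{a+1}(c+c_0)^2+(\kappa aL)^2$ and $\kappa=\max\{1,\,c_0/(c-c_0)\}$.

Suppose the entries of $\mathcal E$ are independent, mean-zero and $\sigma$-subGaussian, meaning $\mathbb E e^{s\mathcal E_\omega}\le e^{s^2\sigma^2/2}$ for all real $s$. Then (2) has probability at least $1-\exp(-d^b)$ whenever $c_0\ge7\sigma$.

This is Theorem 2.1 of Lee [1] with its constants made explicit. The proof in [1] treats $c_0=2$, $c=3$. The statement printed there has $c=1$, which is false without a restriction on the noise (see Section 2). Our simplification is the proof of Lemma 1, which needs only the triangle inequality and rank–nullity.

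*Proof.* Put $\boldsymbol M=\mathrm{Mat}(\Theta)$ and let $k$ be a positive integer. Give row $(i_1,\dots,i_a)$ the label

$$\big(\lceil k\pi_1(i_1)/d\rceil,\dots,\lceil k\pi_a(i_a)/d\rceil\big)\in[k]^a.$$

By (1), two rows of $\boldsymbol M$ with the same label differ by at most $aL/k$ in each entry. Choose one row for each label that occurs, and form $\boldsymbol B$ by replacing every row of $\boldsymbol M$ with the chosen row of its label. Then

$$\operatorname{rank}(\boldsymbol B)\le k^a,\qquad \|\boldsymbol M-\boldsymbol B\|_F^2\le d^m(aL/k)^2 .$$

On the event (2), Lemma 1 below applies with $\tau=c\,d^{b/2}$ and $\varepsilon=c_0d^{b/2}$. Dividing its conclusion by $d^m=d^{a+b}$ gives

$$\mathcal R(\Theta,\hat\Theta)\le 2(c+c_0)^2\Big(\frac kd\Big)^a+\frac{(\kappa aL)^2}{k^2}.$$

Take $k=\lceil d^{a/(a+2)}\rceil\le 2d^{a/(a+2)}$. The right side is then at most $Cd^{-2a/(a+2)}$, which is the stated bound for both $a=m/2$ and $a=(m-1)/2$. The probability of (2) is given by Lemma 2 with $n=d^b$. $\square$

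**Lemma 1** (Thresholding error)**.** Let $\boldsymbol Y=\boldsymbol M+\boldsymbol E$ be real matrices with $\|\boldsymbol E\|_{\rm sp}\le\varepsilon<\tau$. Let $\hat{\boldsymbol M}$ keep the terms in the SVD of $\boldsymbol Y$ with singular value at least $\tau$, and put $\kappa=\max\{1,\varepsilon/(\tau-\varepsilon)\}$. For every matrix $\boldsymbol B$ of the same size and of rank $r$,

$$\|\hat{\boldsymbol M}-\boldsymbol M\|_F^2\le 2r(\tau+\varepsilon)^2+\kappa^2\|\boldsymbol M-\boldsymbol B\|_F^2 .$$

*Proof.* Let $\boldsymbol\Delta=\hat{\boldsymbol M}-\boldsymbol M$, let $V$ be the span of the retained right singular vectors, and let $x$ be a unit vector.

- If $x\in V$, then $\hat{\boldsymbol M}x=\boldsymbol Yx$ and $\|\boldsymbol Yx\|\ge\tau$. So $\|\boldsymbol\Delta x\|=\|\boldsymbol Ex\|\le\varepsilon$, while $\|\boldsymbol Mx\|\ge\tau-\varepsilon$.
- If $x\in V^\perp$, then $\hat{\boldsymbol M}x=0$ and $\|\boldsymbol Yx\|\le\tau$. So $\|\boldsymbol\Delta x\|=\|\boldsymbol Mx\|\le\tau+\varepsilon$.

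In both cases,

$$\|\boldsymbol\Delta x\|\le\min\{\tau+\varepsilon,\ \kappa\|\boldsymbol Mx\|\}. \tag{3}$$

By rank–nullity, $V\cap\ker\boldsymbol B$ has codimension at most $r$ in $V$. Hence $V$ has an orthonormal basis with at most $r$ vectors outside $\ker \boldsymbol B$, and the same holds for $V^\perp$. Together these form an orthonormal basis $(x_j)$ of the whole space. Apply the first bound in (3) to the at most $2r$ vectors outside $\ker\boldsymbol B$. Apply the second to the rest, for which $\boldsymbol Mx_j=(\boldsymbol M-\boldsymbol B)x_j$. This gives

$$\|\boldsymbol\Delta\|_F^2=\sum_j\|\boldsymbol\Delta x_j\|^2\le 2r(\tau+\varepsilon)^2+\kappa^2\sum_j\|(\boldsymbol M-\boldsymbol B)x_j\|^2,$$

and the last sum is $\|\boldsymbol M-\boldsymbol B\|_F^2$. $\square$

The remaining lemma is the textbook noise bound [2, Section 4.4], for which [1] cites the literature. We include the usual argument for completeness.

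**Lemma 2** (Noise level)**.** Let $\boldsymbol E$ have at most $n$ rows and at most $n$ columns, with independent, mean-zero, $\sigma$-subGaussian entries. Then $\|\boldsymbol E\|_{\rm sp}\le7\sigma\sqrt n$ with probability at least $1-e^{-n}$.

*Proof.* By comparison of volumes, each of the two unit spheres has a $1/4$-net with at most $9^n$ points. Moving a maximizing pair of unit vectors to the nets changes $u^\top\boldsymbol Ev$ by at most $\|\boldsymbol E\|_{\rm sp}/2$. Thus $\|\boldsymbol E\|_{\rm sp}\le2\max u^\top\boldsymbol Ev$, with the maximum taken over the nets. By independence, each $u^\top\boldsymbol Ev$ is $\sigma$-subGaussian, so it exceeds $\frac72\sigma\sqrt n$ with probability at most $e^{-49n/8}$. A union bound gives failure probability at most $81^ne^{-49n/8}\le e^{-n}$. $\square$

## 2 Comparison of thresholds and of proofs

**The threshold.** The statement in [1] displays the threshold $d^{b/2}$ and no constant in the error bound. Its proof works on the event (2) with $c_0=2$, cuts at $3d^{b/2}$ (equation (4) there), and obtains the rate up to a constant. Theorem 1.1 contains this case. It also covers the displayed threshold, $c=1$, whenever (2) holds with some $c_0<1$, as it does with high probability for $\sigma<1/7$.

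Some such restriction is necessary. Take $\Theta=0$, $c=1$ and independent symmetric noise entries $\pm2$. The squared singular values of $\mathrm{Mat}(\mathcal Y)$ sum to $4d^m$, and the discarded ones sum to at most $d^ad^b=d^m$. Hence $\mathcal R\ge3$ for every $d$.

For i.i.d. noise of unit variance, the threshold $3d^{b/2}$ is admissible with $c_0=5/2$:

- For standard Gaussian noise, the inequality $\mathbb P\big(\|\mathrm{Mat}(\mathcal E)\|_{\rm sp}>d^{a/2}+d^{b/2}+t\big)\le e^{-t^2/2}$ [3, Theorem II.13] gives (2) with probability at least $1-\exp(-d^b/8)$.
- For any fixed law with mean zero, variance one and finite fourth moment, the spectral norm of an $n$-by-$n$ i.i.d. matrix, divided by $\sqrt n$, converges to $2$ in probability [4]. Since $\mathrm{Mat}(\mathcal E)$ is a submatrix of such a matrix with $n=d^b$, the probability of (2) tends to one.

**Earlier proofs.** Inequalities of the form in Lemma 1 are known, with other constants. The proofs we know follow two routes.

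1. Lee [1] compares the singular values of $\boldsymbol Y$ and $\boldsymbol M$ by Weyl's inequality, bounds the rank of $\hat{\boldsymbol M}$, and splits the error at a truncated SVD of $\boldsymbol M$. He then optimizes over the truncation rank and passes to $\boldsymbol B$ by the Eckart–Young theorem. Closely related analyses appear in Xu [5, Theorem 1] and Rigollet and Hütter [6].
2. Bunea, She and Wegkamp [7, Theorem 7] and Klopp [8, Theorem 2] use the Eckart–Young theorem to identify $\hat{\boldsymbol M}$ as a rank-penalized least squares estimator. They expand the resulting inequality, bound the cross term by duality of the spectral and nuclear norms, and absorb it with weighted arithmetic–geometric mean inequalities.

The proof of Lemma 1 uses none of these steps, and neither the singular values of $\boldsymbol M$ nor the rank of $\hat{\boldsymbol M}$ enters it. It also gives the best possible coefficient of $\|\boldsymbol M-\boldsymbol B\|_F^2$. To see this, take $1$-by-$1$ matrices with $\boldsymbol B=0$ and $\boldsymbol M=\tau-\varepsilon$, and let $\boldsymbol E$ be $\varepsilon$ or $0$. The coefficient equals $1$ when $\tau\ge2\varepsilon$, whereas the coefficients in [7, Theorem 7] and [8, Theorem 2(iii)] exceed $1$. For soft thresholding, leading coefficient $1$ was obtained in [9].

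**Borrowed ideas.** Inequality (3) is a vector form of the keep-or-kill bound for scalar hard thresholding, in the tradition of Donoho and Johnstone [10]. Its first half is the known bound $\|\hat{\boldsymbol M}-\boldsymbol M\|_{\rm sp}\le\tau+\varepsilon$; see [8, Theorem 5(iii)]. Intersecting a subspace with $\ker\boldsymbol B$ is the familiar dimension count behind min–max theorems. Piecewise constant approximation is used for this purpose by Chatterjee [11] and in [1, 5]; here only the rows are grouped. What we have not found in earlier work is the step that joins these ideas, namely summing (3) over a basis adapted to $\ker\boldsymbol B$ separately in $V$ and $V^\perp$.

## References

[1] Chanwoo Lee. Proof for the estimation accuracy of square spectral algorithm. Note, July 5, 2021.

[2] Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[3] Kenneth R. Davidson and Stanislaw J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces, Vol. I*, pages 317–366. North-Holland, 2001.

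[4] Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields*, 78:509–521, 1988.

[5] Jiaming Xu. Rates of convergence of spectral methods for graphon estimation. In *International Conference on Machine Learning*, 2018. arXiv:1709.03183.

[6] Philippe Rigollet and Jan-Christian Hütter. *High-Dimensional Statistics*, Chapter 5. arXiv:2310.19244, 2023.

[7] Florentina Bunea, Yiyuan She, and Marten H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, 39:1282–1309, 2011. arXiv:1004.2995.

[8] Olga Klopp. Rank penalized estimators for high-dimensional matrices. *Electronic Journal of Statistics*, 5:1161–1183, 2011. arXiv:1104.1244.

[9] Vladimir Koltchinskii, Karim Lounici, and Alexandre B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39:2302–2329, 2011.

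[10] David L. Donoho and Iain M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[11] Sourav Chatterjee. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 43:177–214, 2015.
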